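# HOW SUBGAUSSIAN IS THE STUDENT t–STATISTIC AT ITS BEST CENTERING?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $S_n$ be the sum and $V_n^2$ the sum of squares of arbitrary independent real random variables. It is shown that for each $x\ge1$ there is a number $c$, depending on $x$ and on the distributions, such that $\Pr\{|S_n-c|>xV_n\}\le Cx^{-1/e}e^{-x^2/e}$, with $C$ an absolute constant. A single i.i.d. sequence, with finite moments of all orders below two, shows that neither the exponent nor the power of $x$ can be improved. For this sequence no centering makes the Student t–statistic stochastically bounded. It is also shown that, over all nondegenerate i.i.d. sequences and with the best nonrandom centering, the optimal constant in the law of the iterated logarithm for the t–statistic is $\sqrt e$ rather than $\sqrt2$.

*MSC 2020 subject classifications.* Primary: 60E15, 60F15. Secondary: 62G15.

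*Key words and phrases:* Student t–statistic, self–normalized sums, optimal centering, distribution–free bounds, law of the iterated logarithm.

## 1. Introduction

Given independent real random variables $X_1,\dots,X_n$, write

$$S_n=\sum_{i=1}^nX_i,\qquad V_n^2=\sum_{i=1}^nX_i^2,\qquad T_n(\theta)=\frac{\sqrt n\,(\bar X_n-\theta)}{s_n},\tag{1.1}$$

where $\bar X_n=S_n/n$ and $s_n^2=\sum_{i\le n}(X_i-\bar X_n)^2/(n-1)$.

Giné, Götze and Mason (1997, Theorem 2.5) proved that, in the i.i.d. case, stochastic boundedness of $S_n/V_n$ forces uniformly subgaussian tails, with an exponent that depends on the law. For symmetric laws the hypothesis is automatic and the exponent is universal (their Remark 2.7). Their Example 2.8 shows that without symmetry the conclusion can fail completely. We ask how much of it survives when nothing is assumed but the centering of $S_n$ is free. The answer is given by the function

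$$\psi(x)=x^{-1/e}\,e^{-x^2/e}.$$

We prove that there is an absolute constant $C$ such that

$$C^{-1}\psi(x)\ \le\ \sup\ \inf_{c\in\mathbf R}\ \Pr\{|S_n-c|>xV_n\}\ \le\ C\psi(x),\qquad x\ge1,\tag{1.2}$$

the supremum being over all $n$ and all independent $X_1,\dots,X_n$. The upper bound comes from an inequality saying that, at each level $x$, one of the two tails of a self–normalized sum is at most $C\psi(x)$. The same inequality shows that for $t\ge1$ and $n\ge\max(2,t^4)$, Student's interval $\bar X_n\pm ts_n/\sqrt n$ covers some fixed number with probability at least $1-C\psi(t)$, whatever the population. That number depends on the population, on $n$ and on $t$. It cannot in general be the mean (Bahadur and Savage, 1956).

The lower bound in (1.2) is attained, for all $x$ at once, by one i.i.d. sequence with $\mathbf E|X|^p<\infty$ for all $0<p<2$. For this sequence $(S_n-c_n)/V_n$ is not stochastically bounded for any constants $c_n$. Hence the dependence of the centering on $x$ cannot be removed, even if $\psi$ is replaced by an arbitrary function tending to zero.

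The same example identifies a universal constant. For every nondegenerate i.i.d. sequence there are numbers $\theta_n$ with

$$\limsup_{n\to\infty}\frac{|T_n(\theta_n)|}{\sqrt{\log\log n}}\le\sqrt e\quad\text{a.s.},\tag{1.3}$$

and for our example no choice of $\theta_n$ gives less than $\sqrt e$. In both (1.2) and (1.3), the price of giving up symmetry is asymptotically a factor $\sqrt{e/2}\approx1.166$ in the critical value.

Distribution–free bounds for symmetric variables go back to Efron (1969), and their exact order, $x^{-1}e^{-x^2/2}$, to Pinelis (1994). Without symmetry, sharp moderate deviation exponents are known in stable domains of attraction (Shao, 1997) and in the centered Feller class (Jing, Shao and Zhou, 2008). Griffin (2002) characterized stochastic boundedness of $S_n/V_n$. For arbitrary laws, the best upper bound in (1.2) previously known to us is the one given by standard symmetrization, which has exponent $1/4$ (Remark 2.6).

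As to (1.3), Griffin and Kuelbs (1989) treated the Feller class, and Giné and Mason (1998) the stochastically bounded case. Griffin and Kuelbs (1991) extended the universal bounded law of the iterated logarithm of Marcinkiewicz to nonsymmetric variables. De la Peña, Klass and Lai (2004) obtained a universal upper law, in terms of $\log\log V_n$, with a constant arbitrarily close to $\sqrt2$. Their centering is random, since it is truncated at levels depending on $V_n$. What is new in (1.3) is the exact constant for nonrandom centering.

Three ideas in the proofs are borrowed. Writing $\{S_n>xV_n\}$ as a union of half–planes in $(S_n,V_n^2)$ follows Shao (1997). Bounding $\Pr(A)\Pr(B)^\alpha$ coordinate by coordinate is in the spirit of Maurey (1991) and Talagrand (1995a); a product of two signed exponential transforms also appears in Li et al. (2026). A factor $x^{-1}$ is gained by tilting and normal approximation, as in Talagrand (1995b). To these we add a comparison of the sizes of $V_n$ on the two tail events. When the sizes are comparable, the exponent is strictly better than $1/e$. When they are far apart, the problem reduces to counting large summands, and a Poisson count is the worst case.

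The upper bound is proved in Section 2, the example is constructed in Section 3, and Section 4 deals with (1.3).

The letter $C$ denotes a positive absolute constant that may change from line to line. A ratio with zero denominator is taken to be zero, but events such as $\{S_n-c>xV_n\}$ are to be read literally, also when $V_n=0$.

## 2. The two tails of a self–normalized sum cannot both be heavy

In this section $X_1,\dots,X_n$ are independent and otherwise arbitrary, $c\in\mathbf R$ and $x\ge1$. We set

$$S=S_n-c,\qquad V=V_n,\qquad A=\{S>xV\},\qquad B=\{S<-xV\}.$$

Two inequalities will be proved at once. They correspond to

$$\alpha\in\{1,\,e-1\},\qquad \gamma=\log(1+\alpha)\in\{\log2,\,1\}.$$

Since $u\le e^{u-1}$, bounded nonnegative Borel functions $f,g$ satisfy

$$\mathbf Ef(X_i)\,\big(\mathbf Eg(X_i)\big)^\alpha\le\exp\big\{\mathbf E(f+\alpha g)(X_i)-1-\alpha\big\}.\tag{2.1}$$

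We therefore look for pairs with $f+\alpha g\le1+\alpha$.

**2.1. Lemma.** *There is an absolute constant $\delta>0$ such that, for all $\rho\ge1$ and $z\in\mathbf R$, with $s=(\rho+\delta)/(\rho+1)$,*

$$\exp\{\gamma s(2z-z^2)\}+\alpha\exp\{-\gamma s(2z+\rho z^2)/\alpha\}\le1+\alpha.\tag{2.2}$$

**Proof.** For $u,\lambda>0$ let

$$G(\lambda,u)=e^{\lambda(1-u)}+\alpha e^{\lambda(1-1/u)/\alpha}.$$

We first show that, for some $\kappa_1>0$,

$$G(\gamma,u)\le1+\alpha-\kappa_1u(1-u)^2,\qquad0<u\le2.\tag{2.3}$$

We have $\partial_uG(\gamma,u)=\gamma e^{\gamma(1-u)}(e^{\ell(u)}-1)$, where

$$\ell(u)=\gamma(u-1)+\frac\gamma\alpha\Big(1-\frac1u\Big)-2\log u,\qquad u^2\ell'(u)=\gamma u^2-2u+\frac\gamma\alpha.$$

The last quadratic is positive at $0$, and it is negative at $1$ because $\gamma(1+1/\alpha)<2$. Moreover $\ell(0+)=-\infty$, $\ell(1)=0$ and $\ell(\infty)=\infty$. So, on each of the intervals $(0,1)$ and $(1,\infty)$, the function $G(\gamma,\cdot)$ first decreases strictly and then increases strictly.

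Now $G(\gamma,0+)=G(\gamma,1)=1+\alpha$. Also $G(\gamma,2)<1+\alpha$, its values being $1.914\ldots$ for $\alpha=1$ and $2.666\ldots$ for $\alpha=e-1$. Therefore the ratio

$$\frac{1+\alpha-G(\gamma,u)}{u(1-u)^2}$$

is positive on $(0,1)\cup(1,2]$. It tends to $\gamma e^\gamma>0$ at $0$ and to $-\gamma\ell'(1)/2>0$ at $1$. It thus extends to a positive continuous function on $[0,2]$, which gives (2.3).

Next,

$$\partial_\lambda G(\lambda,u)=(1-u)\big[e^{\lambda(1-u)}-u^{-1}e^{\lambda(1-1/u)/\alpha}\big].$$

The bracket vanishes at $u=1$, and its derivative in $u$ is bounded for $\gamma\le\lambda\le2\gamma$, $0<u\le2$. Hence $|\partial_\lambda G|\le\kappa_2(1-u)^2$ on this set, for some $\kappa_2>0$. Choose $\kappa_1,\kappa_2$ to serve for both values of $\alpha$, and let $\delta=\min\{1,\kappa_1/(2\kappa_2)\}$. Since $\gamma\le1$, (2.3) yields

$$G\big(\gamma(1+\delta/\rho),u\big)\le1+\alpha,\qquad \frac1{2\rho}\le u\le2.\tag{2.4}$$

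Finally put $t=\rho/(\rho+1)$, so that $s=t(1+\delta/\rho)$, and let

$$u=1-t(2z-z^2)=(1-t)+t(1-z)^2,$$

$$w=1+t(2z+\rho z^2)=\frac{(1-t+tz)^2}{1-t}+t.$$

By Cauchy–Schwarz, $uw\ge[(1-t+tz)+t(1-z)]^2=1$. Also $w\ge t\ge1/2$ and $u\ge1-t\ge1/(2\rho)$. Thus $\bar u=\min(u,2)$ satisfies $u\ge\bar u$ and $w\ge1/\bar u$. The left side of (2.2) is then at most $G(\gamma(1+\delta/\rho),\bar u)$, and (2.4) applies. □

The gain $\delta$ takes care of the case in which $V$ has comparable sizes on $A$ and on $B$. For $a,b>0$ define

$$A_a=A\cap\{a\le V\le(1+1/x)a\},\qquad B_b=B\cap\{b\le V\le(1+1/x)b\}.$$

**2.2. Lemma.** *If $0<b\le a$, then*

$$\Pr(A_a)\Pr(B_b)^\alpha\le\exp\{-\gamma(x^2-1)(1+\delta b/a)\}.\tag{2.5}$$

**Proof.** Multiplying the $X_i$ and $c$ by a positive constant, we may assume $a=x$. Let $\rho=a/b$. On $A_a$ we have $x\le V\le x+1$, so

$$2S-V^2\ge x^2-(V-x)^2\ge x^2-1.$$

On $B_b$ we have $x\le\rho V\le x+1$, and in the same way $-(2S+\rho V^2)\ge(x^2-1)/\rho$. Let $f(z)$ and $g(z)$ be the first and second exponentials in (2.2). By Markov's inequality,

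$$\Pr(A_a)\le e^{-\gamma s(x^2-1)}\,e^{-2\gamma sc}\prod_i\mathbf Ef(X_i),$$

$$\Pr(B_b)^\alpha\le e^{-\gamma s(x^2-1)/\rho}\,e^{2\gamma sc}\prod_i\big(\mathbf Eg(X_i)\big)^\alpha.$$

When these are multiplied, $c$ cancels, and the product of the expectations is at most $1$ by (2.1) and (2.2). Since $s(1+1/\rho)=1+\delta/\rho$, we get (2.5). □

The next lemma covers the case in which the sizes are far apart. This is the extremal case.

**2.3. Lemma.** *For all $a>0$,*

$$\Pr\big(A\cap\{V\ge a\}\big)\,\Pr\big(B\cap\{V\le a/(8x)\}\big)^\alpha\le Cx^{-1}e^{-\gamma x^2}.\tag{2.6}$$

**Proof.** We may assume that $x$ exceeds any given absolute constant and, by scaling, that $a=x$. Denote the two events by $A'$ and $B'$, and put

$$J=\#\{i:|X_i|>1/8\},\qquad Y=\sum_iX_iI(|X_i|\le1/8)-c.$$

On $A'$ the number $\beta=x/V$ lies in $(0,1]$. Since $2z-z^2\le1$ for all $z$,

$$x^2<2\beta S-\beta^2V^2\le J+2\beta Y\le J+2\max(Y,0).$$

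It is therefore enough to prove, for $\varepsilon=0$ and for $\varepsilon=1$, that $H=J+2\varepsilon Y$ satisfies

$$\Pi:=\Pr\{H>x^2\}\Pr(B')^\alpha\le Cx^{-1}e^{-\gamma x^2}.\tag{2.7}$$

We have $H=\sum_ih(X_i)-2\varepsilon c$, where $h(z)=1$ for $|z|>1/8$ and $h(z)=2\varepsilon z$ otherwise. For $r=1,2$ let

$$f_r(z)=e^{r\gamma h(z)},\qquad g_r(z)=I(|z|\le1/8)\exp\{-2r\gamma\varepsilon(z+8xz^2)/\alpha\}.$$

On $B'$ we have $V\le1/8$, hence $J=0$ and $S+8xV^2\le S+xV<0$. So $I_{B'}\le e^{2r\gamma\varepsilon c/\alpha}\prod_ig_r(X_i)$, and

$$\mathbf Ee^{r\gamma H}\,\Pr(B')^\alpha\le\prod_i\mathbf Ef_r(X_i)\big(\mathbf Eg_r(X_i)\big)^\alpha.\tag{2.8}$$

We claim that, for $x$ large and all $z$,

$$(f_1+\alpha g_1)(z)\le1+\alpha,\qquad(f_2+\alpha g_2)(z)\le1+\alpha+5I(|z|>1/8).\tag{2.9}$$

For $|z|>1/8$ this follows from $e^\gamma=1+\alpha$ and $\alpha(1+\alpha)<5$. For $|z|\le1/8$ and $\varepsilon=0$ there is equality. For $|z|\le1/8$ and $\varepsilon=1$, setting $\mu=2r\gamma$, the claim reads

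$$e^{-8x\mu z^2/\alpha}\le R(z):=\alpha^{-1}(1+\alpha-e^{\mu z})\,e^{\mu z/\alpha}.$$

As $\mu z\le\gamma/2$, the smooth function $R$ is positive on $[-1/8,1/8]$. Since $R(0)=1$ and $R'(0)=0$, we have $\log R(z)\ge-Cz^2$ there. This proves (2.9).

Let $q_i=\Pr\{|X_i|>1/8\}$. We distinguish three cases.

*Case 1: $\sum_iq_i\le x^2/10$.* Markov's inequality with $r=2$, together with (2.8), (2.1) and (2.9), gives $\Pi\le\exp\{-2\gamma x^2+x^2/2\}$. This implies (2.7) because $\gamma\ge\log2>1/2$.

*Case 2: $q_i>1/2$ for at least $x^2/20$ indices.* Since $g_1\le e^{1/(16x)}\le3/2$, these indices have $\mathbf Eg_1(X_i)\le3/4$. For $0\le u\le3/4$ the inequality $u\le e^{u-1}$ improves to $u\le e^{u-1-1/32}$. So, for $r=1$, the corresponding factors in (2.8) are at most $e^{-1/32}$, and the others are at most $1$. Hence $\Pi\le\exp\{-\gamma x^2-x^2/640\}$.

*Case 3: neither of the above.* Then $\sum_{i:\,q_i\le1/2}q_i\ge x^2/20$. Let $\widetilde\Pr$ have density $e^{\gamma H}/\mathbf Ee^{\gamma H}$ with respect to $\Pr$. Under $\widetilde\Pr$ the $X_i$ are still independent. Since $-1/4\le\gamma h\le1$, the new law of each $X_i$ has density at least $e^{-5/4}$ with respect to the old one. The value $1$ is at distance at least $3/4$ from the other values of $h$, so

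$$\sigma^2:=\widetilde{\mathrm{Var}}\,H\ge e^{-5/4}\sum_i\mathrm{Var}\,h(X_i)\ge e^{-5/4}\,\frac9{16}\sum_iq_i(1-q_i)\ge x^2/C.$$

The summands $h(X_i)$ are bounded by $1$. By the Berry–Esseen theorem, the distribution function of $H$ under $\widetilde\Pr$ is uniformly within $C/\sigma$ of a normal one with variance $\sigma^2$. Thus $\widetilde\Pr\{y<H\le y+1\}\le C/x$ for all $y$, and

$$\Pr\{H>x^2\}=\mathbf Ee^{\gamma H}\;\widetilde{\mathbf E}\big[e^{-\gamma H}I(H>x^2)\big]\le\mathbf Ee^{\gamma H}\,\frac Cx\sum_{j\ge0}e^{-\gamma(x^2+j)}.$$

By (2.8), (2.1) and (2.9), $\mathbf Ee^{\gamma H}\Pr(B')^\alpha\le1$, and (2.7) follows. □

Lemmas 2.2 and 2.3 together give the basic inequality.

**2.4. Theorem.** *There is an absolute constant $C_0$ such that, for all $n$, all independent real random variables $X_1,\dots,X_n$, all $c\in\mathbf R$ and all $x\ge1$, the probabilities*

$$p_+=\Pr\{S_n-c>xV_n\},\qquad p_-=\Pr\{S_n-c<-xV_n\}$$

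*satisfy*

$$\min(p_+,p_-)\le C_0\,x^{-1/e}e^{-x^2/e}\tag{2.10}$$

*and*

$$p_+\,p_-\le C_0\,x^{-1}2^{-x^2}.\tag{2.11}$$

**Proof.** It suffices to show that

$$\min\big(p_+p_-^\alpha,\ p_-p_+^\alpha\big)\le Cx^{-1}e^{-\gamma x^2}.\tag{2.12}$$

For $\alpha=1$ this is (2.11). For $\alpha=e-1$ the left side is at least $\min(p_+,p_-)^e$, which gives (2.10).

Appending a constant summand $\eta>0$ and replacing $c$ by $c+\eta$ leaves $S$ unchanged and turns $V^2$ into $V^2+\eta^2$. The resulting events increase to $A$ and $B$ as $\eta\downarrow0$. We may therefore assume $V\ge\eta>0$, and also $p_+p_->0$.

Let $a_1\le a_2$ be the quantiles of orders $1/3$ and $2/3$ of the conditional law of $V$ given $A$. Each of the events $\{V\le a_1\}$, $\{a_1\le V\le a_2\}$ and $\{V\ge a_2\}$ has conditional probability at least $1/3$. Define $b_1\le b_2$ in the same way from $B$.

If $a_2\ge8xb_1$, Lemma 2.3 with $a=a_2$ bounds $(p_+/3)(p_-/3)^\alpha$, and (2.12) follows. If $b_2\ge8xa_1$, we apply this argument to $-X_i$ and $-c$.

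Otherwise $1/(8x)<a/b<8x$ for all $a\in[a_1,a_2]$ and $b\in[b_1,b_2]$. In particular $a_2/a_1$ and $b_2/b_1$ are less than $64x^2$. Each of the two intervals is then covered by at most $Cx^2$ intervals $[v,(1+1/x)v]$ whose left endpoints belong to it. So we can choose $a\in[a_1,a_2]$ and $b\in[b_1,b_2]$ with

$$\Pr(A_a)\ge p_+/(Cx^2),\qquad\Pr(B_b)\ge p_-/(Cx^2).$$

Lemma 2.2, applied to $-X_i$ and $-c$ if $a<b$, bounds the left side of (2.12) by

$$(Cx^2)^{1+\alpha}\exp\Big\{-\gamma(x^2-1)\Big(1+\frac\delta{8x}\Big)\Big\}.$$

This is at most $Cx^{-1}e^{-\gamma x^2}$, because the factor $e^{-\gamma\delta x/8}$ absorbs every power of $x$. □

Moving the centering until the two tails balance makes both of them small.

**2.5. Corollary.** *Let $X_1,\dots,X_n$ be independent.*

*i) For every $x\ge1$ there is $c\in\mathbf R$ such that $\Pr\{|S_n-c|>xV_n\}\le2C_0\psi(x)$.*

*ii) If $n\ge2$ and $t\ge1$, there is $\theta\in\mathbf R$ such that*

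$$\Pr\big\{|\bar X_n-\theta|>ts_n/\sqrt n\big\}\le2C_0\psi(x),\qquad\text{where }\ x^2=\frac{nt^2}{n-1+t^2}.$$

*If moreover $n\ge t^4$, this bound is at most $C\psi(t)$.*

**Proof.** Let $p=C_0\psi(x)$. We may assume $p<1$. Suppose that $L$ and $U$ are real random variables such that

$$\min\big(\Pr\{L>y\},\Pr\{U<y\}\big)\le p\quad\text{for all }y.\tag{2.13}$$

Let $y_0=\inf\{y:\Pr\{L>y\}\le p\}$, which is finite. By right continuity, $\Pr\{L>y_0\}\le p$. For $y<y_0$, (2.13) gives $\Pr\{U<y\}\le p$, and hence $\Pr\{U<y_0\}\le p$. So $\Pr\{y_0\notin[L,U]\}\le2p$.

For i) take $L,U=S_n\mp xV_n$, for which (2.13) is (2.10).

For ii) take $L,U=\bar X_n\mp ts_n/\sqrt n$, and note that $1\le x<\sqrt n$. The identity $\sum_i(X_i-y)^2=(n-1)s_n^2+n(\bar X_n-y)^2$ shows that

$$L>y\iff\sum_i(X_i-y)>x\Big(\sum_i(X_i-y)^2\Big)^{1/2},$$

and similarly for $U<y$. Thus (2.13) is (2.10) for the variables $X_i-y$, with $c=0$. If $n\ge t^4$, then $x^2\ge\max(t^2-1,t^2/2)$, so $\psi(x)\le C\psi(t)$. □

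**2.6. Remark.** *What symmetrization gives.* Let $(X_i')$ be an independent copy of $(X_i)$. If $S_n-c>xV_n$ and $S_n'-c<-xV_n'$, then

$$\sum_i(X_i-X_i')>x(V_n+V_n')\ge x\Big(\sum_i(X_i-X_i')^2\Big)^{1/2}.$$

The differences are symmetric, so Hoeffding's inequality gives $p_+p_-\le e^{-x^2/2}$ and $\min(p_+,p_-)\le e^{-x^2/4}$. Arguments of this type are standard; see de la Peña, Lai and Shao (2009, Chapter 2). Theorem 2.4 raises the two exponents to $\log2$ and $1/e$. The following example shows that it cannot be improved further.

**2.7. Example.** Fix $x\ge1$ and $N>0$, and let $m=\lfloor x^2\rfloor+1$. For large $n$, let $X_i=\xi_i-\eta$, where the $\xi_i$ are i.i.d. Bernoulli with parameter $N/n$ and $\eta>0$. Take $c=0$ and put $J=\sum_{i\le n}\xi_i$.

If $J=0$, then $S_n/V_n=-\sqrt n<-x$. If $J=m$, then $S_n/V_n\to\sqrt m>x$ as $\eta\to0$. Choosing $\eta=\eta(n)$ small enough and letting $n\to\infty$, we obtain

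$$\liminf_n p_-\ge e^{-N},\qquad\liminf_n p_+\ge e^{-N}N^m/m!.$$

For $N=(m!)^{1/m}$ the two bounds agree. By Stirling's formula,

$$(m!)^{1/m}=\frac me+\frac{\log m}{2e}+O(1),\qquad\text{so that}\qquad e^{-(m!)^{1/m}}\ge\psi(x)/C.\tag{2.14}$$

For $N=m/2$ their product is $e^{-m}(m/2)^m/m!\ge x^{-1}2^{-x^2}/C$. So (2.10) and (2.11) are both sharp up to the value of $C_0$, already for i.i.d. variables and $c=0$.

## 3. A distribution for which no centering does better

In Example 2.7 the law depends on $n$ and $x$. We now construct a single law that imitates all of these examples at suitable sample sizes. Like the law in Example 2.8 of Giné, Götze and Mason (1997), it is lacunary. The gaps must be wide enough for one atom to dominate the sample, but narrow enough for a Borel–Cantelli series to diverge. For $k\ge3$ let

$$q_k=e^{-k\log^2k},\qquad y_k=\frac{(k!)^2}{\sqrt{q_k}},\qquad\Pr\{X=y_k\}=q_k,\tag{3.1}$$

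and put the remaining mass at $0$. Then $\mathbf EX^p=\sum_k(k!)^{2p}q_k^{1-p/2}$ is finite for $0<p<2$ and infinite for $p=2$. For $k\ge9$,

$$\frac{q_k}{q_{k-1}}\le e^{-\log^2k}\le\frac1{k^2},\qquad\mathbf EX^2I(X<y_k)\le2\big((k-1)!\big)^4=\frac{2q_ky_k^2}{k^4}.\tag{3.2}$$

In this section the $X_i$ are independent copies of $X$. We write

$$J_{n,k}=\#\{i\le n:X_i=y_k\},\qquad\mu_k=\mathbf EXI(X<y_k).$$

A number $c$ will be called *$(n,k)$–central* if $|c-n\mu_k|\le y_k/\sqrt k$. Each centering, central or not, fails for some values of $J_{n,k}$.

**3.1. Lemma.** *For $k\ge9$ and $n\ge1$ there is an event $E_{n,k}$, with $\Pr(E_{n,k}^c)\le6nq_k/k^2$, on which the following hold for every $c\in\mathbf R$:*

*i) if $c$ is not $(n,k)$–central and $J_{n,k}=0$, then $|S_n-c|>(\sqrt k-1)V_n$;*

*ii) if $c$ is $(n,k)$–central and $J_{n,k}\ge1$, then $S_n-c>\big(\sqrt{J_{n,k}}-3/\sqrt k\big)V_n$.*

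**Proof.** Let $E_{n,k}$ be the event that

$$\max_{i\le n}X_i\le y_k,\qquad\Big|\sum_{i\le n}X_iI(X_i<y_k)-n\mu_k\Big|\le\frac{y_k}k,\qquad\sum_{i\le n}X_i^2I(X_i<y_k)\le\frac{y_k^2}{k^2}.$$

By (3.2), each condition fails with probability at most $2nq_k/k^2$. This follows from the union bound, Chebyshev's inequality and Markov's inequality, respectively. On $E_{n,k}$, with $J=J_{n,k}$,

$$|S_n-n\mu_k-Jy_k|\le y_k/k,\qquad V_n\le(\sqrt J+1/k)\,y_k.$$

In case i) this gives $|S_n-c|>(k^{-1/2}-k^{-1})y_k\ge(\sqrt k-1)V_n$. In case ii) it gives $S_n-c\ge(J-2/\sqrt k)y_k$, and it remains to note that

$$J-2/\sqrt k>(\sqrt J-3/\sqrt k)(\sqrt J+1/k),$$

where the first factor on the right is nonnegative. □

**3.2. Theorem.** *Let $X$ have the law (3.1), and let $\{c_n\}$ be any sequence of real numbers. Then:*

*a) for every $x\ge1$, $\ \limsup_n\Pr\{|S_n-c_n|>xV_n\}\ge\psi(x)/C$;*

*b) the sequence $\{(S_n-c_n)/V_n\}$ is not stochastically bounded;*

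*c)*

$$\limsup_{n\to\infty}\frac{|S_n-c_n|}{V_n\sqrt{\log\log n}}\ge\sqrt e\quad\text{a.s.}$$

**Proof.** Fix $N>0$ and let $n_k=\lceil N/q_k\rceil$. Then $\Pr(E_{n_k,k})\to1$, and $J_{n_k,k}$ converges in law to a Poisson variable $Z_N$ with mean $N$.

a) Take $m=\lfloor x^2\rfloor+1$, $N=(m!)^{1/m}$ and any $x'\in[x,\sqrt m)$. For large $k$, both $\sqrt k-1$ and $\sqrt m-3/\sqrt k$ exceed $x'$. Whether or not $c_{n_k}$ is central, Lemma 3.1 gives

$$\liminf_k\Pr\{|S_{n_k}-c_{n_k}|>x'V_{n_k}\}\ge\min\big(\Pr\{Z_N=0\},\Pr\{Z_N=m\}\big)=e^{-N}.\tag{3.3}$$

Now apply (2.14).

b) Suppose that the sequence is stochastically bounded, and let $N\ge1$. If $c_{n_k}$ failed to be $(n_k,k)$–central for infinitely many $k$, Lemma 3.1 i) would give

$$\Pr\{|S_{n_k}-c_{n_k}|>(\sqrt k-1)V_{n_k}\}\ge e^{-N}-o(1)$$

along those $k$. Since $\Pr\{V_n=0\}\to0$, this contradicts stochastic boundedness. So $c_{n_k}$ is eventually central, and Lemma 3.1 ii) gives

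$$\liminf_k\Pr\{S_{n_k}-c_{n_k}>(\sqrt N-1)V_{n_k}\}\ge\Pr\{Z_N\ge N\}.$$

This holds for every $N\ge1$, and the right side tends to $1/2$ as $N\to\infty$. This is again a contradiction.

c) Now let $n_k=\lceil(\log k)/q_k\rceil$ and $m_k=\lceil e\log k\rceil$, so that $\log\log n_k\sim\log k$. The variables

$$J_k'=\#\{n_{k-1}<i\le n_k:X_i=y_k\}$$

are independent. By (3.2),

$$\Pr\{J_k'\ne J_{n_k,k}\}\le n_{k-1}q_k\le(1+\log k)/k^2,$$

and by Lemma 3.1, $\Pr(E_{n_k,k}^c)\le6(1+\log k)/k^2$. Hence, almost surely, $E_{n_k,k}$ occurs and $J_{n_k,k}=J_k'$ for all large $k$.

The variable $J_k'$ is binomial with success probability $q_k$ and mean $N_k=\log k+o(1)$, and $m_k^2q_k\to0$. Therefore $\Pr\{J_k'=0\}\sim1/k$ and, for large $k$,

$$\Pr\{J_k'=m_k\}\sim e^{-N_k}\frac{N_k^{m_k}}{m_k!}\ge\frac{e^{-N_k}}{e\sqrt{m_k}}\Big(\frac{eN_k}{m_k}\Big)^{m_k}\ge\frac1{Ck\sqrt{\log k}}.$$

The last step uses $eN_k\ge m_k-2$.

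Let $j_k=m_k$ if $c_{n_k}$ is $(n_k,k)$–central, and $j_k=0$ otherwise. These numbers are nonrandom, and $\sum_k\Pr\{J_k'=j_k\}=\infty$. By the second Borel–Cantelli lemma and Lemma 3.1, almost surely

$$|S_{n_k}-c_{n_k}|>\min\big(\sqrt k-1,\ \sqrt{m_k}-3/\sqrt k\big)\,V_{n_k}$$

for infinitely many $k$. The minimum is asymptotic to $\sqrt{e\log\log n_k}$, which proves c). □

**3.3. Remark.** Part b) is as strong as possible in two senses. First, for any law and any $x_n\to\infty$, Corollary 2.5 provides $c_n$ with $\Pr\{|S_n-c_n|>x_nV_n\}\to0$. Second, the proofs of a) and b) remain valid for any faster decreasing sequence $q_k$ satisfying (3.2), with $y_k=(k!)^2/\sqrt{q_k}$. Given a function $L\ge1$ increasing to infinity, we can thus arrange that $\mathbf E[X^2/L(X)]=\sum_k(k!)^4/L(y_k)<\infty$. With a finite second moment, b) is impossible by the central limit theorem.

## 4. The universal constant in the law of the iterated logarithm

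Here $X,X_i$, $i\in\mathbf N$, are i.i.d. with an arbitrary law. To match Theorem 3.2 c), we need a maximal inequality that uses neither symmetry nor moments. Exchangeability provides one.

**4.1. Lemma.** *If $2\le m\le m'$, $\theta\in\mathbf R$ and $x\ge0$, then*

$$\Pr\Big\{|S_n-n\theta|>\frac{m'}m(x+1)V_n\text{ for some }n\in[m,m']\Big\}\le2\Pr\{|S_m-m\theta|>xV_m\}.$$

**Proof.** Let $F_n$ be the event that $n$ is the largest index in $[m,m']$ for which the inequality on the left holds. It belongs to the $\sigma$–field $\mathcal G_n$ generated by the order statistics of $X_1,\dots,X_n$ and by $X_{n+1},X_{n+2},\dots$. Given $\mathcal G_n$, the first $m$ variables are a sample without replacement from the first $n$. Hence

$$\mathbf E(S_m\mid\mathcal G_n)=\frac mnS_n,\qquad\mathrm{Var}(S_m\mid\mathcal G_n)=\frac{m(n-m)}{n(n-1)}\sum_{i\le n}(X_i-\bar X_n)^2\le\frac{V_n^2}2.$$

By Chebyshev's inequality, $|S_m-mS_n/n|\le V_n$ with conditional probability at least $1/2$. If this happens on $F_n$, then

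$$|S_m-m\theta|\ge\frac mn|S_n-n\theta|-V_n>xV_n\ge xV_m.$$

The $F_n$ are disjoint, and summing over $n$ proves the lemma. □

**4.2. Theorem.** *If $\Pr\{X\ne0\}>0$, there are real numbers $c_n$ such that*

$$\limsup_{n\to\infty}\frac{|S_n-c_n|}{V_n\sqrt{\log\log n}}\le\sqrt e\quad\text{a.s.}\tag{4.1}$$

*No smaller constant has this property for all such $X$.*

**Proof.** For $j\ge3$ let $m_j=\lceil e^{j/\log j}\rceil$ and $x_j^2=e(\log j+2\log\log j)$. Then $m_{j+1}/m_j\to1$ and $x_j^2\sim e\log\log m_j$. By Corollary 2.5 i) there are numbers $\theta_j$ with

$$\Pr\{|S_{m_j}-m_j\theta_j|>x_jV_{m_j}\}\le\frac{2C_0}{j\log^2j}.$$

Put $c_n=n\theta_j$ for $m_j\le n<m_{j+1}$. By Lemma 4.1 and the Borel–Cantelli lemma, almost surely for all large $j$,

$$|S_n-c_n|\le\frac{m_{j+1}}{m_j}(x_j+1)V_n,\qquad m_j\le n<m_{j+1}.$$

This gives (4.1). The last assertion is Theorem 3.2 c). □

We finish by stating the results for the t–statistic itself.

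**4.3. Theorem.** *i) Let $X$ be nondegenerate. For each $t\ge1$ there are numbers $\theta_n(t)$ such that*

$$\limsup_n\Pr\{|T_n(\theta_n(t))|>t\}\le C\psi(t).$$

*There are also numbers $\theta_n$ for which (1.3) holds.*

*ii) There is a random variable $X$, with $\mathbf EX=0$ and $\mathbf E|X|^p<\infty$ for all $0<p<2$, such that for every real sequence $\{\theta_n\}$ the sequence $\{T_n(\theta_n)\}$ is not stochastically bounded,*

$$\limsup_n\Pr\{|T_n(\theta_n)|>t\}\ge\psi(t)/C\quad\text{for all }t\ge1,$$

*and*

$$\limsup_{n\to\infty}\frac{|T_n(\theta_n)|}{\sqrt{\log\log n}}\ge\sqrt e\quad\text{a.s.}$$

**Proof.** The first assertion in i) follows from Corollary 2.5 ii). If $\mathbf EX^2<\infty$, the Hartman–Wintner theorem gives (1.3) with $\theta_n=\mathbf EX$ and the constant $\sqrt2$.

If $\mathbf EX^2=\infty$, then $V_n^2/n\to\infty$ a.s. For every $M>0$, Cauchy–Schwarz gives

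$$\frac{|S_n|}{\sqrt n\,V_n}\le\frac{M\sqrt n}{V_n}+\Big(\frac1n\sum_{i\le n}I(|X_i|>M)\Big)^{1/2}\longrightarrow\Pr\{|X|>M\}^{1/2}\quad\text{a.s.}$$

So $S_n^2/(nV_n^2)\to0$, and hence

$$\sqrt n\,s_n/V_n\to1\quad\text{a.s.}\tag{4.2}$$

Since $T_n(\theta)=(S_n-n\theta)/(\sqrt n\,s_n)$, (1.3) follows from (4.1) with $\theta_n=c_n/n$.

For ii), take the law (3.1) and apply Theorem 3.2 with $c_n=n\theta_n$. By (4.2) its conclusions pass to $T_n(\theta_n)$; for the tail bound, use (3.3) with $x=t$ and $x'>t$. Finally, replacing $X$ by $X-\mathbf EX$ only translates the numbers $\theta_n$. □

At its best centering, then, the Student t–statistic obeys a subgaussian bound with exponent $1/e$ at any prescribed level for all large $n$. No larger exponent holds for all populations, and in general no single centering serves all levels.
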